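\documentclass[a4paper,12pt]{article}
\usepackage[hmargin=2.54cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{\bf Joint Tails of the Extreme Eigenvalues of the Sample Covariance Matrix: the Exact Range of Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the sample covariance matrix of $M$ complex Gaussian vectors in dimension $N<M$. Its smallest and largest eigenvalues are known to be asymptotically independent on the scale of their fluctuations. We determine how far into the tails the product rule $\PP(A\cap B)\sim\PP(A)\PP(B)$ remains true. For every population covariance with spectrum in a fixed compact subset of $(0,\infty)$, the rule holds if and only if $\phi(A)\phi(B)=o(M^2)$, where $\phi$ is the logarithmic derivative of a tail probability in its threshold. The relative error is then of exact order $\phi(A)\phi(B)/M^2$. In the spiked population model we find the constant, below, at and above the phase transition. Two outer tails stay independent unless both are large deviations, in which case $\PP(A\cap B)/(\PP(A)\PP(B))$ tends to an explicit cross-ratio. For pure noise, two inner tails at Tracy--Widom depths $x$ and $y$ are independent if and only if $xy=o(M^{1/3})$.
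\end{abstract}

\section{Introduction}\label{s1}
Let $X$ be an $N\times M$ matrix whose columns are independent centered complex Gaussian vectors with covariance $\Sigma$. Let $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_N=\lambda_{\min}$ be the eigenvalues of
\[
S=\frac1M XX^*,
\]
and let $\ell_1\ge\dots\ge\ell_N>0$ be those of $\Sigma$. We write $\pi_i=1/\ell_i$, $\bar\ell=\tr\Sigma/N$ and $\nu=M-N$. Three sets of assumptions will be used.
\begin{itemize}
\item \emph{The general model}: $M>N\ge2$, and $\Sigma$ is arbitrary.
\item \emph{The bounded model}: in addition, $\kappa^{-1}\le\ell_i\le\kappa$ and $1+\kappa^{-1}\le M/N\le\kappa$ for a fixed $\kappa$.
\item \emph{The spiked model} of Johnstone \cite{Jo}: $N\to\infty$ with $M/N=\gamma^2>1$, and all the $\ell_i$ equal one apart from $r\ge0$ fixed values.
\end{itemize}

In the spiked model the spectrum fills the Mar\v cenko--Pastur sea $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\gamma^{-1})^2$. Spikes outside $[1-\gamma^{-1},1+\gamma^{-1}]$ produce outliers \cite{BS}, and Baik, Ben Arous and P\'ech\'e \cite{BBP} found the corresponding phase transition for the fluctuations of $\lambda_{\max}$. Shi \cite{Shi} obtained the transition for $\lambda_{\min}$ and proved that the two eigenvalues are asymptotically independent. Independence had been shown for the GUE in \cite{BDN,Bo} and for $\Sigma=I$ in \cite{BCZ}. Bornemann \cite{Bo} also gave the first correction term for the GUE. Hachem, Hardy and Najim \cite{HHN} extended independence to the regular soft edges of general complex Wishart matrices.

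These results control the difference $\PP(A\cap B)-\PP(A)\PP(B)$ at thresholds within the range of typical fluctuations. However, the test proposed in \cite{Shi} multiplies two tail probabilities, and for small probabilities it is the ratio that matters. Far tails have been studied on the exponential scale, at speed $N$ in \cite{BDMN,GH} and, by Coulomb gas methods, at speed $N^2$ in \cite{DM,PKV}. That precision cannot tell whether the ratio tends to one. So we ask:
\begin{center}
\emph{For which tail events $A$ of $\lambda_{\min}$ and $B$ of $\lambda_{\max}$ is $\PP(A\cap B)\sim\PP(A)\PP(B)$,\\ and what happens when this fails?}
\end{center}
We know of no earlier treatment of this question, even for $\Sigma=I$. We give a necessary and sufficient condition for the whole bounded model, with no regularity assumption on the edges.

\subsection{Main Results}
\begin{definition}
For $0<a<b$ put
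\[
F(a,b)=\PP(a\le\lambda_{\min},\ \lambda_{\max}\le b),\quad F_-(a)=\PP(\lambda_{\min}\ge a),\quad F_+(b)=\PP(\lambda_{\max}\le b).
\]
We call $a$ and $b$ the walls, and we call
\[
u=-\partial_a\log F,\qquad v=\partial_b\log F,\qquad \psi_-=-(\log F_-)',\qquad \psi_+=(\log F_+)'
\]
the pressures on them. Finally,
\[
m=\partial_a\partial_b\log F,\qquad \Omega=\frac{(\partial_a^2\log F)(\partial_b^2\log F)-m^2}{m}.
\]
\end{definition}
The pressures range over many orders of magnitude. Our first theorem says that $\Omega$ does not, and that it governs the dependence.

\begin{theorem}\label{t1}
In the general model the following hold.
\begin{enumerate}
\item For all $0<a<b$ we have $m>0$ and
\begin{equation}\label{Om}
\frac{\nu N}{(a+\bar\ell)^2}\le\Omega(a,b)\le\frac{\nu M}{a^2}.
\end{equation}
\item The map $(a,b)\mapsto(u,v)$ is a diffeomorphism onto a set containing the strip $(0,\sup\psi_-)\times(0,\infty)$. Regard $\Omega$ as a function of $(u,v)$. On the strip,
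\begin{equation}\label{shift}
a=\psi_-^{-1}(u)-\int_0^v\frac{dv'}{\Omega(u,v')},\qquad b=\psi_+^{-1}(v)+\int_0^u\frac{du'}{\Omega(u',v)}.
\end{equation}
\item Let $\Theta(u,v)=\int_0^u\int_0^v\Omega^{-1}\,dv'du'$. Then
\begin{equation}\label{sand}
\Theta\bigl(\psi_-(a),\psi_+(b)\bigr)\le\log\frac{F_-(a)F_+(b)}{F(a,b)}\le\Theta\bigl(\psi_-(a+\delta),\psi_+(b-\delta')\bigr).
\end{equation}
The first inequality always holds. The second holds for any $\delta>0$ and $\delta'\in(0,b)$ with $\psi_+(b-\delta')\le\Omega_0\delta$ and $\psi_-(a+\delta)\le\Omega_0\delta'$, where $\Omega_0=\nu N/(a+\delta+\bar\ell)^2$.
\end{enumerate}
\end{theorem}
\begin{remark}
By \eqref{shift}, a wall under pressure $v$ acts on the opposite edge as a translation by an amount of order $v/M^2$.
\end{remark}

\begin{definition}
The inner tails are $\{\lambda_{\min}\ge a\}$ and $\{\lambda_{\max}\le b\}$. The outer tails are their complements. If $A$ is a tail of $\lambda_{\min}$ and $B$ is a tail of $\lambda_{\max}$, put
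\[
\phi(A)=|\partial_a\log\PP(A)|,\qquad\phi(B)=|\partial_b\log\PP(B)|,
\]
\[
\varepsilon=\frac{\phi(A)\phi(B)}{M^2},\qquad R=\frac{\PP(A\cap B)}{\PP(A)\PP(B)}.
\]
\end{definition}

\begin{theorem}\label{t2}
In the bounded model let $\kappa^{-1}\le a<b\le\kappa$, and let $A,B$ be tails of probability at most $1/2$. Then $R<1$ if both are inner or both are outer, and $R>1$ otherwise. There are $c,C>0$, depending only on $\kappa$, such that
\[
c\min(1,\varepsilon)\le\min(1,|R-1|)\le C\min(1,\varepsilon).
\]
In particular, along any sequence, $R\to1$ if and only if $\phi(A)\phi(B)=o(M^2)$.
\end{theorem}

For the spiked model we need more notation. Let
\[
\rho(p)=\frac1p+\frac{\gamma^{-2}}{1-p},\qquad q_\pm=\frac{\gamma}{\gamma\pm1},\qquad p_+=\min(\pi_1,q_+),\qquad p_-=\max(\pi_N,q_-).
\]
Then $\rho(q_\pm)=\lambda_\pm$. By \cite{BS}, $\lambda_{\min}\to a_*=\rho(p_-)$ and $\lambda_{\max}\to b_*=\rho(p_+)$.

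\begin{definition}
For $t>0$ outside $(\lambda_-,\lambda_+)$, let $z(t)$ be the root of $\rho(p)=t$ in $[q_+,q_-]$, and let $w(t)$ be the other root. The two coincide at $\lambda_\pm$. For $0<a\le\lambda_-$ and $b\ge\lambda_+$ put $w_a=w(a)$ and $w_b=w(b)$. Let $z_a$ be the point of $[z(a),w(a)]$ nearest to $\pi_N$, and $z_b$ the point of $[w(b),z(b)]$ nearest to $\pi_1$.
\end{definition}

\begin{theorem}\label{t3}
In the spiked model let $a_N\to a\in(0,\lambda_-]$ and $b_N\to b\in[\lambda_+,\infty)$. Evaluate all quantities at $(a_N,b_N)$.
\begin{enumerate}
\item We have
\[
\frac{\Omega}{M^2}\to(w_a-z_b)(z_a-w_b),\qquad \frac m{uv}\to\frac{(w_a-z_a)(z_b-w_b)}{(w_a-z_b)(z_a-w_b)}.
\]
\item Suppose $(a,b)=(a_*,b_*)$. If $\psi_\pm=o(M^2)$, then
\begin{equation}\label{Th}
\Theta(\psi_-,\psi_+)\sim\frac{\psi_-\psi_+}{M^2(p_--p_+)^2}.
\end{equation}
If $A,B$ are tails of probability at most $1/2$ and $\varepsilon\to0$, then
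\[
|R-1|\sim\frac{\phi(A)\phi(B)}{M^2(p_--p_+)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{remark}
At typical thresholds the last formula is the analogue of the correction in \cite{Bo}. Here it holds at every moderate deviation for which the product rule is true at all, whether the spikes are subcritical, critical or supercritical.
\end{remark}

Section \ref{s2} turns these theorems into explicit statements about outer and inner tails. Section \ref{s3} derives an exact formula for $\Omega$. The three theorems are proved in Sections \ref{s4}, \ref{s5} and \ref{s6}, and Section \ref{s7} concludes.

\subsection{Sketch of the proof}
The proofs in \cite{Bo,Shi,HHN} treat the off-diagonal blocks of a Fredholm determinant as a perturbation. Deep in an inner tail the diagonal blocks are nearly singular, so we work instead with the kernel $K$ of the conditioned ensemble. When both walls are translated, the derivative of $K$ has rank one. This expresses $\Omega$ through the change in the mean of $\tr S^{-1}$ caused by pinning half of an eigenvalue at each wall. The FKG inequality and an interlacing argument then give \eqref{Om}.

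In the spiked model the pinning changes the mean counting function by at most one. The change solves a singular integral equation inside the sea, and that equation has only one bounded solution. Thus no local analysis at the edges is needed.

Several ingredients are borrowed. Differentiating a gap probability in its endpoints through the resolvent kernel is the method of Tracy and Widom \cite{TW}, and differential equations for $F$ with $\Sigma=I$ appear in \cite{BCZ}. The use of total positivity for Wishart eigenvalues goes back to \cite{DH}. We use loop equations as in \cite{J}, and we locate outliers by the one-particle comparison of \cite{BDG}.

\section{Applications}\label{s2}
We write $f_\pm=F_\pm\psi_\pm$ for the densities of $\lambda_{\max}$ and $\lambda_{\min}$. They are log-concave, by Lemma \ref{pos} below and Pr\'ekopa's theorem.

\subsection{Outer Tails and Hypothesis Testing}
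The test of \cite{Shi} estimates the probability that both eigenvalues are as extreme as observed by the product of the marginal probabilities. The next result gives the error of this step.

\begin{corollary}\label{c1}
In the spiked model let $A=\{\lambda_{\min}<a_N\}$ and $B=\{\lambda_{\max}>b_N\}$. Suppose that $a_N\to a>0$, $b_N\to b<\infty$ and $\PP(A),\PP(B)\to0$. Then
\[
\frac{\PP(A\cap B)}{\PP(A)\PP(B)}\to\frac{(w_a-w_b)(z_a-z_b)}{(w_a-z_b)(z_a-w_b)}.
\]
The limit equals one if and only if $a=a_*$ or $b=b_*$.
\end{corollary}
For example, if $\Sigma=I$, $M=4N$, $a=1/6$ and $b=5/2$, the limit is $49/64$.

\begin{proof}
Necessarily $a\le a_*$ and $b\ge b_*$. The joint density of the two eigenvalues is $-\partial_a\partial_bF=F(uv-m)$. Since $m>0$ we have $u\ge\psi_-$. Also $Fu\le f_-$, because $Fu$ is the density of $\lambda_{\min}$ restricted to an event. Likewise $\psi_+\le v\le f_+/F$.

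On $(0,a_N]\times[b_N,\infty)$ the functions $F,F_\pm$ tend to one uniformly. So the joint density there is
\[
(1+o(1))\,f_-f_+\Bigl(1-\frac m{uv}\Bigr),
\]
and the last factor lies in $[0,1]$.

The function $\log\PP(\lambda_{\min}<t)$ is concave. It tends to $-\infty$ at $t=a_N$ and equals $-\log2$ at the median, which is bounded. Hence $\PP(\lambda_{\min}<a_N-\epsilon)=o(\PP(A))$ for each $\epsilon>0$. The same argument applies to $B$. So the product law, conditioned on the two tails, concentrates at $(a,b)$, and Theorem \ref{t3} gives the limit. It equals one exactly when $w_a=z_a$ or $w_b=z_b$, that is, when $a=a_*$ or $b=b_*$.
\end{proof}

\subsection{Inner Tails and Well Conditioned Samples}
Inner tails lose their independence much sooner. Let $\sigma_\pm=(\gamma\pm1)^{4/3}/\gamma$ be the Tracy--Widom scale constants.

\begin{corollary}\label{c2}
Let $\Sigma=I$, $a=\lambda_-+\sigma_-M^{-2/3}x$ and $b=\lambda_+-\sigma_+M^{-2/3}y$, where $x,y\to\infty$ and $x,y=o(M^{2/3})$. Then $F(a,b)\sim F_-(a)F_+(b)$ if and only if $xy=o(M^{1/3})$. Moreover, if $x^2=o(yM^{2/3})$ and $y^2=o(xM^{2/3})$, in particular if $xy=O(M^{1/3})$, then
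\[
\log\frac{F(a,b)}{F_-(a)F_+(b)}\sim-\frac{(\gamma^2-1)^{2/3}}{64}\,\frac{x^2y^2}{M^{2/3}}.
\]
\end{corollary}

We need the pressure on one wall. Estimates of this type are familiar from the Tracy--Widom tail, see \cite{DIK}. We include a proof that covers both edges.

\begin{lemma}\label{press}
If $\Sigma=I$ and $M^{-2/3}\ll s\ll1$, then $\psi_\pm(\lambda_\pm\mp s)\sim M^2s^2/(4\sigma_\pm^3)$.
\end{lemma}
\begin{proof}
Condition on the one wall $e=\lambda_\pm\mp s$, and write $\psi=\psi_\pm(e)$. Let $\mathcal S=\sum_i(\zeta-\lambda_i)^{-1}$, $\mathcal V=\EE\mathcal S^2-(\EE\mathcal S)^2$ and $\Phi=\EE\mathcal S+(\nu-M\zeta)/(2\zeta)$. Integrating by parts along the vector field $\sum_i\lambda_i(\zeta-\lambda_i)^{-1}\partial_i$ gives
\[
\zeta\,\EE\mathcal S^2+(\nu-M\zeta)\EE\mathcal S+MN=\pm\frac{\psi e}{\zeta-e},
\]
or equivalently
\begin{equation}\label{loop1}
\Phi^2=\frac{M^2(\zeta-\lambda_-)(\zeta-\lambda_+)}{4\zeta^2}\pm\frac{\psi e}{\zeta(\zeta-e)}-\mathcal V.
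\end{equation}
The conditioned ensemble is determinantal with a Hermitian projection kernel, so $|\mathcal V|\le Y(\zeta):=\EE\sum_i|\zeta-\lambda_i|^{-2}$. Its empirical law tends to the Mar\v cenko--Pastur law by Lemma \ref{bulk}. Hence \eqref{loop1} at a fixed non-real $\zeta$ shows that $\psi=o(M^2)$.

Put $\eta=s+\sqrt\psi/M$, so that $M^{-2/3}\ll\eta\ll1$. At $\zeta=e+i\eta$ we have $\eta Y=|\Im\EE\mathcal S|\le|\Phi|+CM\eta$ and $|\Phi|^2\le CM^2\eta+Y$. It follows that $Y\le C(M\eta^{-1/2}+\eta^{-2})=o(M^2\eta)$. The same bound holds at $\zeta=e\pm\eta\xi$, locally uniformly in $\xi\in\mathbb C\setminus(-\infty,0]$, because the distances to the eigenvalues are comparable.

Pass to a subsequence with $s/\eta\to s_0$ and $\psi/(M\eta)^2\to\psi_0$. Then $s_0+\sqrt{\psi_0}=1$. Since $(\lambda_+-\lambda_-)/(4\lambda_\pm^2)=\sigma_\pm^{-3}$,
\[
\frac{\Phi(e\pm\eta\xi)^2}{M^2\eta}\to\frac{\sigma_\pm^{-3}(\xi^2-s_0\xi)+\psi_0}{\xi}.
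\]
The left side is a square, so by Hurwitz's theorem the zeros of the limit off $(-\infty,0]$ have even order. The numerator has a nonzero root with nonnegative real part. That root must be double, and so $\psi_0=s_0^2/(4\sigma_\pm^3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
By the lemma, $\psi_-\sim M^{2/3}x^2/(4\sigma_-)$ and $\psi_+\sim M^{2/3}y^2/(4\sigma_+)$. The first claim now follows from Theorem \ref{t2}. Under the additional assumptions, for any fixed $\epsilon>0$ the choices $\delta=\epsilon(a-\lambda_-)$ and $\delta'=\epsilon(\lambda_+-b)$ are admissible in \eqref{sand} for large $M$. Apply \eqref{Th} to both bounds and let $\epsilon\to0$. The constant comes from $\sigma_-\sigma_+(q_--q_+)^2=4(\gamma^2-1)^{-2/3}$.
\end{proof}

\section{Determinantal Form of the Dependence}\label{s3}
Let $V(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and
\[
I(\lambda)=\int_{U(N)}\exp\bigl(-M\tr\Sigma^{-1}U\operatorname{diag}(\lambda)U^*\bigr)dU,\qquad W=VI.
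\]
The ordered eigenvalues have density proportional to $V(\lambda)W(\lambda)\prod_i\lambda_i^\nu$. The function $I$ is symmetric, and translating all its arguments by $t$ multiplies it by $e^{-Mt\tr\Sigma^{-1}}$. By the Harish-Chandra--Itzykson--Zuber formula, $W(\lambda)$ is a constant multiple of $\det[\mathbf g(\lambda_1),\dots,\mathbf g(\lambda_N)]$. Here the column $\mathbf g$ lists a basis of the solutions of $\prod_k(d/dt+M\pi_k)g=0$.

Fix $0<a<b$. Let $\QQ$ be the law of $\lambda$ given $a\le\lambda_{\min}$ and $\lambda_{\max}\le b$. For $x,y\in\{a,b\}$ let $\QQ_{xy}$ be the law on $b>\mu_1>\dots>\mu_{N-1}>a$ with density proportional to
\[
|V(x,\mu)\,W(y,\mu)|\prod_i\mu_i^\nu .
\]
Thus $\QQ_{aa}$ and $\QQ_{bb}$ are the laws of the other eigenvalues when one is pinned at a wall. Put $T=\sum_i\lambda_i^{-1}$ and
\[
\tau=\EE_\QQ T,\qquad\tau_{xy}=\EE_{\QQ_{xy}}\sum_i\mu_i^{-1},\qquad\omega_{xy}=\nu\Bigl(\frac1x+\tau_{xy}-\tau\Bigr),\qquad D=\partial_a+\partial_b.
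\]

\begin{proposition}\label{id}
We have $m>0$ and
\begin{gather}
Du=u\,\omega_{aa},\qquad Dv=v\,\omega_{bb},\qquad m\,\omega_{ab}\omega_{ba}=uv\,\omega_{aa}\omega_{bb},\label{id1}\\
\Omega=-\omega_{ab}\omega_{ba}-D^2\log F,\qquad -D^2\log F=\nu\,\EE_\QQ\tr S^{-2}-\nu^2\Var_\QQ T.\label{id2}
\end{gather}
\end{proposition}
\begin{proof}
Let $\mathbf f(t)=(t^\nu,\dots,t^{\nu+N-1})^{\mathsf T}$ and $\Gamma=\int_a^b\mathbf g\,\mathbf f^{\mathsf T}dt$, and put $K(x,y)=\mathbf f(x)^{\mathsf T}\Gamma^{-1}\mathbf g(y)$. By Andr\'eief's identity, $F$ is a constant multiple of $\det\Gamma$. Differentiating gives
\[
u=K(a,a),\qquad v=K(b,b),\qquad m=K(a,b)K(b,a).
\]
The same identity, applied to the cofactors of $\Gamma$, shows that $F\,K(x,y)$ is a positive constant times
\begin{equation}\label{cof}
x^\nu\int_{b>\mu_1>\dots>\mu_{N-1}>a}V(x,\mu)W(y,\mu)\prod_i\mu_i^\nu\,d\mu .
\end{equation}
For $(x,y)=(a,b)$ or $(b,a)$ the integrand has sign $(-1)^{N-1}$. Hence $m>0$.

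Now translate the walls together with all the integration variables. This gives $D\log F=\nu\tau-M\tr\Sigma^{-1}$, and a second derivative gives the second formula in \eqref{id2}. Doing the same in \eqref{cof}, where $x$ and $y$ move with the walls, we obtain
\[
D\,[K(x,y)]=\omega_{xy}K(x,y),\qquad x,y\in\{a,b\}.
\]

There are constant matrices $C_1,C_2$ with $\mathbf g'=C_1\mathbf g$ and $\mathbf f'(t)^{\mathsf T}=\mathbf f(t)^{\mathsf T}C_2+\nu t^{\nu-1}\mathbf e^{\mathsf T}$, where $\mathbf e$ is the first basis vector. With $\mathbf c=\int_a^bt^{\nu-1}\mathbf g\,dt$ we have
\[
D\Gamma=\int_a^b(\mathbf g\,\mathbf f^{\mathsf T})'dt=C_1\Gamma+\Gamma C_2+\nu\,\mathbf c\,\mathbf e^{\mathsf T}.
\]
Therefore
\[
D\,[K(x,y)]=\nu\bigl(x^{\nu-1}-\mathbf f(x)^{\mathsf T}\Gamma^{-1}\mathbf c\bigr)\bigl(\mathbf e^{\mathsf T}\Gamma^{-1}\mathbf g(y)\bigr).
\]
So the $2\times2$ matrix $(\omega_{xy}K(x,y))$ is singular, which completes \eqref{id1}. Finally, $\partial_a^2\log F=-Du-m$ and $\partial_b^2\log F=Dv-m$. Hence $m\Omega=-Du\,Dv+m(Du-Dv)$, and $Du-Dv=-D^2\log F$.
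\end{proof}

A function $p\ge0$ is MTP$_2$ if $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$. We use the following facts from \cite{KR}. Products and marginals of MTP$_2$ functions are MTP$_2$. Under an MTP$_2$ law, increasing functions are positively correlated, so multiplying the density by an increasing function raises the law in the stochastic order $\preceq$. The conditional law of some coordinates given the others increases with the values of the latter.

\begin{lemma}\label{pos}
On $\lambda_1>\dots>\lambda_N$, the functions $V$ and $W$ are log-concave and MTP$_2$, and $\partial_{\pi_k}\log I$ is decreasing in $\lambda$. On $\mathbb R^N$, the function $\log I$ is convex and $\partial_i\partial_j\log I\le0$ for $i\ne j$.
\end{lemma}
The claim about $\partial_{\pi_k}\log I$ is a continuous form of the monotonicity of ratios of Schur polynomials in \cite{KT}.
\begin{proof}
Take $\Sigma$ diagonal, with its entries in any order. For Haar $U$, the spectra of the leading corners of $U\operatorname{diag}(\lambda)U^*$ form a uniform Gelfand--Tsetlin pattern with top row $\lambda$ \cite{Ba}. The volume of such patterns is proportional to $V(\lambda)$, and the diagonal entries of the matrix are the differences of consecutive row sums. Thus $V$ and $W$ are marginals of log-linear functions on the cone of all patterns. This cone is convex and is a sublattice, so both functions are log-concave and MTP$_2$.

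Put $\pi_k$ first. Then $-M^{-1}\partial_{\pi_k}\log I$ is the conditional mean of the bottom entry of the pattern given the top row. So it increases with $\lambda$.

Next write $I=\EE\exp(-M\sum_i\lambda_iH_{ii})$ with $H=U^*\Sigma^{-1}U$. This shows convexity. By continuity we may take the $\pi_k$ distinct. Under the tilted law, the pattern of $H$ has an MTP$_2$ density. The entry $H_{11}$ is an increasing function of this pattern, and $H_{NN}$ is a decreasing one. Hence $\partial_1\partial_N\log I=M^2\Cov(H_{11},H_{NN})\le0$ on $\mathbb R^N$. Symmetry gives the other pairs.
\end{proof}

\section{Proof of Theorem \ref{t1}}\label{s4}
\subsection{Analysis of $\Omega$}
All the laws $\QQ,\QQ_{xy}$ are MTP$_2$. With $\lambda$ distributed according to $\QQ$, we claim that
\begin{equation}\label{chain}
(\lambda_2,\dots,\lambda_N)\preceq\QQ_{bb}\preceq\QQ_{ab}\preceq\QQ_{ba}\preceq\QQ_{aa}\preceq(\lambda_1,\dots,\lambda_{N-1}).
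\end{equation}
The outer relations come from conditioning on $\lambda_1=b$ and on $\lambda_N=a$. In the second and fourth, the ratio of the densities is proportional to $\prod_i(\mu_i-a)/(b-\mu_i)$. In the third it is proportional to $I(a,\mu)/I(b,\mu)$, which is increasing by Lemma \ref{pos}. Therefore
\[
\tau-\EE_\QQ\lambda_1^{-1}\ge\tau_{bb}\ge\tau_{ab}\ge\tau_{ba}\ge\tau_{aa}\ge\tau-\EE_\QQ\lambda_N^{-1},
\]
and so
\begin{gather}
0<\nu\bigl(a^{-1}-\EE_\QQ\lambda_N^{-1}\bigr)\le\omega_{aa}\le\omega_{ab}\le\nu/a,\qquad0<-\omega_{bb}\le-\omega_{ba}\le\nu/a,\label{om1}\\
\omega_{ab}-\omega_{ba}\ge\nu(a^{-1}-b^{-1}).\label{om2}
\end{gather}
By \eqref{id2}, $\Omega\le\nu^2/a^2+\nu N/a^2=\nu M/a^2$. The lower bound rests on the next lemma. For a single eigenvalue it would be the inequality of Bhatia and Davis \cite{BD} for the variance of a bounded variable.

\begin{lemma}\label{bd}
$\nu^2\Var_\QQ T\le-\omega_{ab}\omega_{ba}$.
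\end{lemma}
\begin{proof}
Put $\xi_i=1/\lambda_i$, $\alpha=1/a$ and $\beta=1/b$, and define the polynomials
\[
p(\xi)=\EE_\QQ\prod_i(\xi-\xi_i),\qquad s(\xi)=-\Cov_\QQ\Bigl(T,\prod_i(\xi-\xi_i)\Bigr).
\]
The second has degree $N-1$ and leading coefficient $\Var_\QQ T$. The $\xi_i$ have density proportional to $|V(\xi)\det[\tilde{\mathbf g}(\xi_i)]|$, where $\tilde{\mathbf g}(\xi)=\xi^{-M-1}\mathbf g(1/\xi)$. So Heine's formula gives $\int_\beta^\alpha p\,\tilde{\mathbf g}\,d\xi=0$. Apply it to the law tilted by $e^{tT}$ and differentiate at $t=0$. This gives $\int_\beta^\alpha(\xi p-s)\tilde{\mathbf g}\,d\xi=0$.

The entries of $\tilde{\mathbf g}$ form a Chebyshev system, so a nonzero polynomial orthogonal to them changes sign at least $N$ times in $(\beta,\alpha)$. Thus $p$ has $N$ simple zeros $\zeta_j$ there. For every real $c$, the polynomial $(\xi-c)p-s$ has degree $N+1$ and at least $N$ real zeros, so all its zeros are real. Hence $\xi-s/p$ takes no real value in the upper half-plane, and it maps that half-plane into itself. It follows that
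\[
\frac{s(\xi)}{p(\xi)}=\sum_j\frac{c_j}{\xi-\zeta_j},\qquad c_j\ge0,\qquad\sum_jc_j=\Var_\QQ T.
\]

Let $\QQ'$ be $\QQ$ tilted by $\prod_i(1-a/\lambda_i)$. Then $s(\alpha)/p(\alpha)=\tau-\EE_{\QQ'}T$. Conditioning $\QQ'$ on $\lambda_1=b$ raises it. A further tilt by the increasing function $\prod_i\mu_i/(b-\mu_i)$ turns the law of the other eigenvalues into $\QQ_{ab}$. Hence $\EE_{\QQ'}T\ge\beta+\tau_{ab}\ge\beta+\tau_{ba}$, that is,
\[
s(\alpha)/p(\alpha)\le-\omega_{ba}/\nu.
\]
Likewise, let $\QQ''$ be $\QQ$ tilted by $\prod_i(b/\lambda_i-1)$. Conditioning on $\lambda_N=a$ and tilting by the decreasing function $\prod_i\mu_i/(\mu_i-a)$ gives $\QQ_{ba}$. Hence
\[
-s(\beta)/p(\beta)=\EE_{\QQ''}T-\tau\le\alpha+\tau_{ba}-\tau\le\omega_{ab}/\nu.
\]

Let $\bar\zeta$ be the mean of the $\zeta_j$ with weights $c_j$. By Jensen's inequality, the left sides of the last two displays are at least $\Var_\QQ T/(\alpha-\bar\zeta)$ and $\Var_\QQ T/(\bar\zeta-\beta)$. Together with \eqref{om2} this yields
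\[
\Var_\QQ T\,\Bigl(\frac\nu{|\omega_{ba}|}+\frac\nu{\omega_{ab}}\Bigr)\le\alpha-\beta\le\frac{\omega_{ab}+|\omega_{ba}|}\nu,
\]
which is the claim.
\end{proof}

By \eqref{id2} and the lemma, $\Omega\ge\nu\,\EE_\QQ\tr S^{-2}$. Under $\QQ$, the vector $(t_i)=(\lambda_i-a)$ has density proportional to the unconditioned one times the decreasing function $\prod_i(1+a/t_i)^\nu\mathbf 1_{\{t_1\le b-a\}}$. So $\EE_\QQ\tr S\le N(a+\bar\ell)$. Jensen's inequality gives $\EE_\QQ\tr S^{-2}\ge N/(a+\bar\ell)^2$, and \eqref{Om} is proved.

\subsection{Finishing the proof}
We have $\partial_au=Du+m>0$, $\partial_bv=Dv-m<0$ and $\partial_av=-\partial_bu=m>0$. So $u$ and $v$ both increase with $a$ and decrease with $b$. The Hessian of $-\log F$ has determinant $m\Omega>0$ and is positive definite. Hence $(a,b)\mapsto(u,v)$ is a diffeomorphism onto its image. Inverting the Jacobian matrix gives
\begin{equation}\label{jac}
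\frac{\partial a}{\partial v}=-\frac1\Omega,\qquad\frac{\partial b}{\partial u}=\frac1\Omega,\qquad m\,da\,db=\frac{du\,dv}\Omega .
\end{equation}

By log-concavity and analyticity, $\psi_-$ increases strictly from $\psi_-(0)=0$, and $\psi_+$ decreases strictly from $\infty$ to $0$. As $b\to\infty$ we have $u\downarrow\psi_-(a)$ and $v\to0$. As $a\to0$ we have $v\downarrow\psi_+(b)$ and $u\to0$. As $a\uparrow b$ we have $u\to\infty$.

Fix $u_0\in(0,\sup\psi_-)$. The level set $\{u=u_0\}$ is therefore the graph of an increasing function $a(b)$ on $(0,\infty)$, with limit $\psi_-^{-1}(u_0)$ at infinity. Along it, $v\ge\psi_+(b)\to\infty$ as $b\to0$, and $v\to0$ as $b\to\infty$. So the image contains the strip, and integrating \eqref{jac} gives the first formula in \eqref{shift}. If $v$ is fixed and $u\downarrow0$, then $a\to0$, and hence $b\to\psi_+^{-1}(v)$. This gives the second formula.

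Finally,
\[
\log\frac{F_-(a)F_+(b)}{F(a,b)}=\int_0^a\int_b^\infty m\,db'\,da'=\iint_{\mathcal U}\frac{du\,dv}\Omega,
\]
where $\mathcal U$ is the image of $(0,a)\times(b,\infty)$. By \eqref{shift}, $\mathcal U$ contains $(0,\psi_-(a))\times(0,\psi_+(b))$. This proves the lower bound in \eqref{sand}.

For the upper bound put $u_1=\psi_-(a+\delta)$ and $v_1=\psi_+(b-\delta')$. On $(0,u_1]\times(0,v_1]$ the lower wall is at most $a+\delta$, so $\Omega\ge\Omega_0$. By \eqref{shift}, the preimage $(a_1,b_1)$ of $(u_1,v_1)$ satisfies $a_1\ge a$ and $b_1\le b$. By monotonicity, $\mathcal U\subset(0,u_1)\times(0,v_1)$. \qed

\section{Proof of Theorem \ref{t2}}\label{s5}
In this section constants depend only on $\kappa$. Put $\phi_\pm=\psi_\pm/(1-F_\pm)$.

\begin{lemma}\label{reg}
In the bounded model the following hold.
\begin{enumerate}\item $\phi_-\ge c$, $\phi_+(b)\ge1/b$ and $\psi_+(b)\le MN/b$.
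\item Whenever $t\ge0$ and the denominator is positive,
\[
\psi_-(a+t)\le\frac{\psi_-(a)}{1-t\phi_-(a)},\qquad\psi_+(b-t)\le\frac{\psi_+(b)}{1-t\phi_+(b)}.
\]
\item There is a constant $a_0\in(0,1/(4\kappa))$ with $\psi_-(a_0)\le\frac12\psi_-(4a_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $f_-'/f_-$ decreases, we have $f_-'/f_-\le f_-/(1-F_-)$. Hence
\[
(\log\phi_-)'\le(\log\psi_-)'=f_-'/f_-+\psi_-\le\phi_-.
\]
Integrating gives $\phi_-(a+t)\le\phi_-(a)/(1-t\phi_-(a))$, and then the bound for $\psi_-$. The same argument applies at the upper wall for $t<b$. Since $\phi_+$ blows up at $0$, it also shows that $1/\phi_+(b)\le b$.

The function $\phi_-$ dominates the increasing function $\psi_-$ and the decreasing function $f_-/(1-F_-)$. These agree at the median $\mathsf m\le2\bar\ell$ of $\lambda_{\min}$, and $\psi_-(\mathsf m)\ge\log2/\mathsf m$. So $\phi_-\ge c$. Rescaling the eigenvalues by $b$ shows that $b^{-MN}F_+(b)$ decreases, which gives $\psi_+(b)\le MN/b$.

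Because $M/N\ge1+\kappa^{-1}$, the variables $1/\lambda_{\min}$ are tight over the bounded model. Choose $a_0$ so small that $\PP(\lambda_{\min}\le16a_0)\le1/4$. For $t\le4a_0$ we then have $\EE[\lambda_{\min}^{-1}\mid\lambda_{\min}\ge t]\le1/(2t)$. By \eqref{id1} and \eqref{om1},
\[
\partial_a\log u\ge\omega_{aa}\ge\nu(a^{-1}-\EE_\QQ\lambda_N^{-1}).
\]
Integrate over $[a_0,4a_0]$ and let $b\to\infty$. This gives $\psi_-(4a_0)\ge2^\nu\psi_-(a_0)$.
\end{proof}

Now abbreviate $\psi_-=\psi_-(a)$, $\psi_+=\psi_+(b)$ and $R_0=F/(F_-F_+)<1$. For all four choices of tails, $\PP(A\cap B)-\PP(A)\PP(B)=\pm(F-F_-F_+)$. This gives the stated signs, and
\begin{equation}\label{RR}
|R-1|=\frac{F_-F_+}{\PP(A)\PP(B)}(1-R_0)=\frac{\phi(A)\phi(B)}{\psi_-\psi_+}(1-R_0).
\end{equation}
We first show that
\begin{equation}\label{ThB}
c\,\psi_-\psi_+\le M^2\,\Theta(\psi_-,\psi_+)\le C\,\psi_-\psi_+.
\end{equation}
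On the rectangle of integration the lower wall is at most $\kappa$, so the upper bound follows from \eqref{Om}. Consider the part where $u\ge\psi_-/2$ and $v\le c_1\psi_+$. By \eqref{shift} and Lemma \ref{reg}, the lower wall there is at least $a_0-Cc_1$. This exceeds $a_0/2$ if $c_1$ is small. Then $\Omega\le CM^2$ on this part, and \eqref{ThB} follows.

By \eqref{sand} and \eqref{ThB}, $1-R_0\ge c\min(1,\psi_-\psi_+/M^2)$. Since the tails have probability at most $1/2$, we have $F_-\ge\PP(A)$ and $F_+\ge\PP(B)$. So \eqref{RR} gives $|R-1|\ge c\min(1,\varepsilon)$.

For the upper bound we may assume that $\varepsilon$ is small. Choose $C_0$ with $\nu N/(2\kappa+1)^2\ge M^2/C_0$, and put
\[
\delta=2C_0\psi_+/M^2,\qquad\delta'=2C_0\psi_-/M^2.
\]
We have $\psi_-\le\phi_-\le2\phi(A)$ and $\psi_+\le\phi_+\le2\phi(B)$. So $\delta\phi_-$ and $\delta'\phi_+$ are $O(\varepsilon)$. By Lemma \ref{reg},
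\begin{equation}\label{small}
\delta,\delta'=O(\varepsilon),\qquad\psi_-(a+\delta)\le(1+C\varepsilon)\psi_-,\qquad\psi_+(b-\delta')\le(1+C\varepsilon)\psi_+.
\end{equation}
Thus $\delta,\delta'$ are admissible in \eqref{sand}, and $-\log R_0=(1+O(\varepsilon))\Theta(\psi_-,\psi_+)=O(\varepsilon)$. Substituting in \eqref{RR}, we find
\begin{equation}\label{fine}
|R-1|=(1+O(\varepsilon))\,\phi(A)\phi(B)\,\frac{\Theta(\psi_-,\psi_+)}{\psi_-\psi_+}.
\end{equation}
With \eqref{ThB}, this completes the proof. \qed

\section{Proof of Theorem \ref{t3}}\label{s6}
The laws $\QQ,\QQ_{xy}$ now have walls $a_N,b_N$. The main step is the following limit.
\begin{proposition}\label{freq}
For $x,y\in\{a,b\}$ we have $\omega_{xy}/M\to w_x-z_y$.
\end{proposition}

Let $\varrho$ denote the Mar\v cenko--Pastur law and also its density, and let $G(\zeta)=\int(\zeta-t)^{-1}\varrho(dt)$. The equation $\rho(p)=\zeta$ reads $\zeta p^2-(\zeta+1-\gamma^{-2})p+1=0$. Its roots are
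\[
z=1-\gamma^{-2}G,\qquad w=(1-\gamma^{-2})/\zeta+\gamma^{-2}G.
\]
The function $w$ maps the complement of the sea in the Riemann sphere conformally onto the exterior of the circle with diameter $[q_+,q_-]$, with $w(\infty)=0$ and $w(0)=\infty$. On the sea the two roots are conjugate. So for $t$ in the sea and real $p\ne0,1$,
\begin{equation}\label{mod}
2\Re G(t)=\gamma^2-\frac{\gamma^2-1}t,\qquad|w(t+i0)-p|^2=\frac{p(p-1)(t-\rho(p))}t.
\end{equation}

Put $\tilde I(\lambda)=e^{M\sum_i\lambda_i}I(\lambda)$ and $\theta_j=\gamma^2(1-\pi_j)$. We use the following theorem of Guionnet and Husson \cite{GH}. Suppose that uniformly bounded vectors $Y_1\ge\dots\ge Y_N$ have empirical laws converging to $\varrho_0$, and that $Y_j\to\eta_j$ at each of the $r$ top or bottom indices with $\pi_j\ne1$. Then
\begin{equation}\label{GH}
\frac1N\log\tilde I(Y)\to\sum_{j:\,\pi_j\ne1}\Bigl[\min_\xi\Bigl(\theta_j\xi-\int\log|\xi-t|\,\varrho_0(dt)\Bigr)-\log|\theta_j|-1\Bigr].
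\end{equation}
The minimum is over $\xi\ge\eta_j$ if $\theta_j>0$, and over $\xi\le\eta_j$ if $\theta_j<0$. When $\varrho_0=\varrho$, we call the minimizer $\xi_j$.

By Lemma \ref{pos}, each of our five laws has density $e^{-H}$ on a convex set, with $\nabla^2H\ge\nu/b_N^2$. By \cite{BL} and Herbst's argument, each coordinate has Gaussian concentration at scale $N^{-1/2}$, and each linear statistic $\sum_if(\lambda_i)$ has variance at most $C\|f'\|_\infty^2$.

\subsection{Location of the eigenvalues}
\begin{lemma}\label{bulk}
Under $\QQ$ the empirical law tends to $\varrho$, $\lambda_{r+1}\to\lambda_+$ and $\lambda_{N-r}\to\lambda_-$, all in probability. The same is true if one wall is absent.
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$. Let $\QQ^+$ be the law obtained by raising the small spikes to one and conditioning only on $\lambda_{\min}\ge a_N-\epsilon$. By \cite{BS}, this event has probability tending to one. Relative to $\QQ^+$, the law of $(t_i)=(\lambda_i-\epsilon)$ under $\QQ$ has density proportional to $\prod_i(1+\epsilon/t_i)^\nu\mathbf 1_{\{t_1\le b_N-\epsilon\}}$ times the ratio of the two functions $I$. This density is decreasing, by Lemma \ref{pos}. So $(\lambda_i-\epsilon)\preceq\QQ^+$.

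In the same way $(\lambda_i+\epsilon)\succeq\QQ^-$, where in $\QQ^-$ the large spikes are lowered to one and we condition only on $\lambda_{\max}\le b_N+\epsilon$. If a wall is absent, the corresponding comparison needs neither shift nor conditioning. The three limits hold under $\QQ^\pm$ by the Mar\v cenko--Pastur theorem and \cite{BS}. Let $\epsilon\to0$.
\end{proof}

By \eqref{chain}, the empirical law also tends to $\varrho$ under $\QQ_{xy}$. Let $Y$ be the ordered argument of $I$ in the density. That is, $Y=\lambda$ under $\QQ$, and $Y$ is $(y,\mu)$ in decreasing order under $\QQ_{xy}$. Call an index \emph{free} unless it is occupied by the wall $y$.

\begin{lemma}\label{out}
Under each of the five laws, for fixed $j$ and in probability,
\[
Y_j\to t_j:=\min\bigl(b,\rho(\pi_j\wedge q_+)\bigr),\qquad Y_{N+1-j}\to\max\bigl(a,\rho(\pi_{N+1-j}\vee q_-)\bigr),
\]
provided the index in question is free.
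\end{lemma}
\begin{proof}
We treat the top indices, as the bottom ones are symmetric. By concentration we may pass to a subsequence along which each extreme coordinate has a deterministic limit. Write $Y_j\to\eta_j\in[\lambda_+,b]$ and $\eta_0=b$. By \eqref{chain} and Lemma \ref{bulk}, $\eta_j=t_j=\lambda_+$ for $j\ge r+2$.

Condition on all coordinates except a free $Y_j$. By \eqref{GH}, outside an event of vanishing probability, the conditional density at $t$ is at most $Z\exp(N\Psi_j(t)+o(N))$, where $Z$ does not depend on $t$. Equality holds on compact intervals at positive distance from the other coordinates and the walls. Here $\Psi_j$ is continuous, and for $t>\lambda_+$,
\[
\Psi_j'(t)=2G(t)+\frac{\gamma^2-1}t-\gamma^2+(\theta_j-G(t))_+=\gamma^2\bigl(w(t)-z(t)\wedge\pi_j\bigr).
\]
This is positive for $t<\rho(\pi_j\wedge q_+)$ and negative beyond that point.

Suppose that $\eta_j<t_j$ for some free $j$, and take the least such $j$. Then $\eta_{j-1}\ge t_j$, so $Y_j$ can be moved to a compact subinterval of $(\eta_j,t_j)$. Its conditional density there is exponentially larger than near $\eta_j$. This contradicts $Y_j\to\eta_j$.

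If instead $\eta_j>t_j$ for some free $j$, take the greatest such $j$. Then $\eta_{j+1}\le t_j=\rho(\pi_j\wedge q_+)$, and a compact subinterval of $(t_j,\eta_j)$ gives the same contradiction.
\end{proof}

\subsection{Analysis of $\omega_{xy}$}
\begin{proof}[Proof of Proposition \ref{freq}]
Write $x_N$ for the wall that tends to $x$, and let
\[
h_N(t)=\EE_\QQ\#\{i:\lambda_i>t\}-\EE_{\QQ_{xy}}\#\{i:\mu_i>t\}-\mathbf 1_{\{x_N>t\}}.
\]
It vanishes outside $[a_N,b_N]$, and $|h_N|\le1$ by \eqref{chain}. Moreover
\[
\omega_{xy}=\nu\int h_N(t)\,t^{-2}dt.
\]
Pass to a subsequence along which $h_N\to h$ weakly, and put $\mathcal H(\zeta)=\int h(t)(\zeta-t)^{-1}dt$. We will show that $\mathcal H$ equals
\[
\mathcal H_*(\zeta)=\log\frac{1-w(\zeta)/w_x}{1-w(\zeta)/z_y},
\]
with the branch that vanishes at infinity. This suffices. Indeed, $1/w=\zeta/(1-\gamma^{-2})+O(\zeta^2)$ near $0$, so
\[
\int h(t)\,t^{-2}dt=-\mathcal H_*'(0)=\frac{w_x-z_y}{1-\gamma^{-2}},
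\]
and $\nu=M(1-\gamma^{-2})$.

\emph{Outside the sea.} Let $\eta$ be the limit under $\QQ$ of the extreme eigenvalue on the side of $y$. By Lemma \ref{out}, the other outliers have the same limits under $\QQ$ and $\QQ_{xy}$. With Gaussian concentration, this gives $h(t)=\mathbf 1_{\{\eta>t\}}-\mathbf 1_{\{x>t\}}$ outside the sea.

The function $\mathcal H_*$ has bounded imaginary part in the upper half-plane, so it is the Stieltjes transform of a bounded function $h_*$. Off the sea, $w-w_x$ vanishes only at $x$. The function $w-z_y$ vanishes off the sea exactly when $\eta$ is an outlier, and then only at $\eta$. These zeros are simple. Hence $h_*=h$ outside the sea.

\emph{Inside the sea.} Let $\chi\in C_c^\infty(\lambda_-,\lambda_+)$, and let $\chi[s,t]$ be its divided difference. Integration by parts under $\QQ$ gives
\begin{equation}\label{loop}
\EE\Bigl[\sum_{i,j}\chi[\lambda_i,\lambda_j]+\sum_i\chi(\lambda_i)\Bigl(\frac\nu{\lambda_i}-M\Bigr)+\sum_i\chi(Y_i)\,\partial_i\log\tilde I(Y)\Bigr]=0.
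\end{equation}
Under $\QQ_{xy}$ the same identity holds with $\mu$ in place of $\lambda$, and with the additional term $\sum_i\chi(\mu_i)\bigl((\mu_i-x_N)^{-1}+(\mu_i-y_N)^{-1}\bigr)$. We subtract \eqref{loop} from it and divide by $N$.

The term involving $\tilde I$ is $O(N)$, and it is the derivative at $s=0$ of the convex function $\log\tilde I(Y+s\chi(Y))$. We may therefore differentiate the limit \eqref{GH}. After division by $N$, this term tends to $\sum_j\int\chi(t)(\xi_j-t)^{-1}\varrho(dt)$. By Lemma \ref{out}, the $\xi_j$ agree under the two laws, except for the extreme spike on the side of $y$. Call its minimizer $\xi$ under $\QQ$ and $\xi'$ under $\QQ_{xy}$. If there is no such spike, omit $\xi$ and $\xi'$ below.

In the double sums, we may replace the counting measures by their means with error $O(1)$. To see this, expand the smooth kernel in a Fourier series and use the variance bound for linear statistics. The mean counting measures differ by $h_N'-\delta_{x_N}$. So the first two terms of \eqref{loop} contribute $-\int\Xi'h\,dt-\Xi(x)$ to the limit, where by \eqref{mod}
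\begin{align*}
\Xi(s)&=2\int\chi[s,t]\varrho(dt)+\chi(s)\Bigl(\frac{\gamma^2-1}s-\gamma^2\Bigr)\\
&=-2\int(\chi\varrho)'(t)\log|t-s|\,dt.
\end{align*}
Now $\chi\varrho$ is an arbitrary test function on the open sea. Collecting the terms, we find that
\begin{equation}\label{bc}
2\Re\mathcal H(t+i0)=\log\frac{|t-x|\,|t-\xi'|}{|t-y|\,|t-\xi|}+\text{const}\qquad\text{a.e. on the sea.}
\end{equation}

Take $y=b$. If $\pi_1\le q_+$, then $\xi'=b$ and $\xi=\min(b,\rho(\pi_1))$. If $q_+<\pi_1<1$, then $\xi=\rho(\pi_1)$ and $\xi'=\max(b,\rho(\pi_1))$. In both cases $\rho(z_b)=\min(b,\rho(\pi_1))$. If there is no large spike, then $\rho(z_b)=b$. The case $y=a$ is the same with $\pi_N,q_-$, and with minima and maxima exchanged. Thus the fraction in \eqref{bc} always equals $|t-x|/|t-\rho(z_y)|$. By \eqref{mod}, $\mathcal H_*$ satisfies \eqref{bc} too.

So $h-h_*$ is bounded, is supported on the sea, and has constant Hilbert transform there. The $L^p$ functions, $p>1$, with the last two properties are $(c_1+c_2t)/\sqrt{(t-\lambda_-)(\lambda_+-t)}$, see \cite[\S4.3]{Tr}. Only the zero function among them is bounded. Hence $h=h_*$.
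\end{proof}

\subsection{Finishing the proof}
By \eqref{id1}, \eqref{id2} and Proposition \ref{freq}, part 1 will follow once we show that $D^2\log F=o(M^2)$. We already know that $D^2\log F\le0$.

Let $\chi$ be smooth, with $0\le\chi\le1$ and $|\chi'|\le2/\epsilon$. Let it equal $1$ outside $[\lambda_-+\epsilon,\lambda_+-\epsilon]$ and $0$ on $[\lambda_-+2\epsilon,\lambda_+-2\epsilon]$. For large $N$ and small $s$, the substitution $\lambda_i\mapsto\lambda_i+s\chi(\lambda_i)$ writes $F(a_N+s,b_N+s)/F(a_N,b_N)$ as an expectation under $\QQ$. Jensen's inequality bounds its logarithm from below, with equality at $s=0$. Compare second derivatives at $s=0$ and use the convexity of $\log I$. This gives
\[
-D^2\log F\le\EE_\QQ\Bigl[\sum_{i,j}\chi[\lambda_i,\lambda_j]^2+\nu\sum_i\frac{\chi(\lambda_i)^2}{\lambda_i^2}\Bigr].
\]
We have $|\chi[s,t]|\le C/(\epsilon+|s-t|)$ and $\varrho(\chi\ne0)=O(\epsilon^{3/2})$. By Lemma \ref{bulk}, the right side is at most $(C\sqrt\epsilon+o(1))N^2$. This proves part 1.

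Now let $(a,b)=(a_*,b_*)$, so that $w_a=z_a=p_-$ and $w_b=z_b=p_+$. The density $f_-$ is log-concave and concentrates at $a_*$. Hence, for each $\epsilon>0$,
\[
(\log\psi_-)'\ge(\log f_-)'\to\infty\quad\text{uniformly on }(0,a_*-\epsilon].
\]
It follows that $\psi_-^{-1}(s\,\psi_-(a_N))\to a_*$ for each fixed $s\in(0,1]$. Similarly $\psi_+^{-1}(s'\psi_+(b_N))\to b_*$ for $s'\in(0,1]$.

If $\psi_\pm=o(M^2)$, the integrals in \eqref{shift} tend to zero by \eqref{Om}. So the preimage of $(s\psi_-,s'\psi_+)$ tends to $(a_*,b_*)$, and part 1 gives $\Omega/M^2\to(p_--p_+)^2$ there. Bounded convergence in $(s,s')$ proves \eqref{Th}. Finally, if $\varepsilon\to0$, then $\psi_\pm=o(M^2)$ by \eqref{small}, and the last assertion follows from \eqref{fine}. \qed

\section{Conclusion}\label{s7}
Whether the product rule holds for two tails of the extreme eigenvalues can be decided from the marginal laws alone. It holds exactly when the product of the two decay rates is $o(M^2)$. In the spiked model the relative error is that product divided by $M^2(p_--p_+)^2$, and the phase transition enters this constant only through $p_\pm$. Outer tails remain independent up to the large deviation scale. For pure noise, inner tails of equal depth become dependent already at $M^{1/6}$ Tracy--Widom units.

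Our proofs use complex Gaussian data. For general $\Sigma$, and for walls a macroscopic distance inside the sea, we have determined the order of $\Omega$ but not its limit.

\end{document}
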